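# A SHORT PROOF OF THE PROPRIETY THEOREM FOR SHRINKAGE INVERSE WISHART PRIORS

Claude

*Autonomous unpublished manuscript*

The shrinkage inverse Wishart prior for a $k\times k$ covariance matrix has an exponent $a$ and a positive semidefinite scale matrix. The propriety theorem of Berger, Sun and Song says that, if the scale matrix has rank $p>0$, the prior is proper exactly when $a>1$ (for $p=k$) or $1<a<1+p/2$ (for $p<k$). We give a short proof of the full theorem. Propriety depends on the scale matrix only through its rank, so that matrix may be drawn at random, and a Wishart draw reduces sufficiency to a negative moment of one chi-square variable. No coordinates on the orthogonal group are needed. The proof also avoids a correlation inequality used in the original argument, which fails, as stated there, for three variables. For nonzero scale matrices, the same calculation determines which matrix moments exist and which members of the wider class of Berger, Sun and Song are proper.

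*Key words and phrases.* Covariance matrix, Haar measure, posterior propriety, shrinkage priors.

## 1. Introduction

An objective Bayesian analysis cannot proceed until the posterior is known to be proper. For a covariance matrix this can be delicate, especially with fewer observations than dimensions.

Suppose that $\boldsymbol y_1,\dots,\boldsymbol y_m$ are independent $N_k(\mathbf 0,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\Sigma$ positive definite, and put $\boldsymbol S=\sum_i\boldsymbol y_i\boldsymbol y_i'$. The priors studied here descend from the reference prior of Yang and Berger [10], whose density has the product of the eigenvalue gaps in its denominator. Berger, Strawderman and Tang [2] modified that prior for hierarchical models, and found that the amount of data needed for posterior propriety does not grow with $k$. Berger, Sun and Song [3] placed both priors in the conjugate *shrinkage inverse Wishart* (SIW) class and characterized its proper members. Later work on sampling ([5]) and asymptotics ([6]) takes the scale matrix to be positive definite, which is the easy case for propriety. The hard case is a singular scale matrix, and it arises whenever one of the objective priors is used with $m<k$. We know of no proof for this case other than the one in [3].

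The purpose of this paper is to give a simpler one. After the eigenvalues are integrated out, the question is whether

$$J(\boldsymbol H)=\int\prod_{i=1}^k(\boldsymbol\gamma_i'\boldsymbol H\boldsymbol\gamma_i)^{-(a-1)}\,d\boldsymbol\Gamma$$

is finite, where $\boldsymbol H$ is the scale matrix and the $\boldsymbol\gamma_i$ are the columns of a Haar orthogonal matrix $\boldsymbol\Gamma$. The obstacle is that the $k$ factors are dependent. However, the answer is the same for all $\boldsymbol H$ of rank $p$, so it is enough to find one such matrix for which $J$ is finite. We try $\boldsymbol H=\boldsymbol G'\boldsymbol G$, with $\boldsymbol G$ a $p\times k$ standard Gaussian matrix. For every fixed $\boldsymbol\Gamma$, the quadratic forms are then *independent* $\chi^2_p$ variables. Hence the average of $J$ is finite for $1<a<1+p/2$, and almost any draw will do.

The theorem, the reduction to $J$, the comparison of $\boldsymbol H$ with a projection, and the idea of proving necessity from a single factor all come from [3]. Our contribution is the averaging step, which replaces the main part of that proof. Its ingredients are familiar elsewhere. Tropp [9] bounds Haar averages of convex functions by Gaussian averages, and Mulder and Pericchi [8] mix the scale matrix of an inverse Wishart prior over a Wishart distribution. Passing from a finite average to almost sure finiteness is the usual reason that a proper prior has a proper posterior. No result of [3] is assumed below.

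Section 2 defines the priors and states the propriety and moment results. Section 3 compares the proof with the original one, and Section 4 extends the theorem. The proof of the propriety theorem is in Appendix A.1.

## 2. The SIW class of priors

### 2.1. Definition

Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\boldsymbol\Sigma$. For real $a$, $b\in[0,1]$ and positive semidefinite $\boldsymbol H$, the class introduced in [3] consists of the unnormalized densities

$$\pi(\boldsymbol\Sigma\mid a,b,\boldsymbol H)=\frac{\exp\{-\frac12\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol H)\}}{|\boldsymbol\Sigma|^{a}\prod_{i<j}|\lambda_i-\lambda_j|^{b}}.\tag{2.1}$$

The case $b=1$ is denoted $\mathrm{SIW}(a,\boldsymbol H)$. Multiplying by the likelihood shows that its posterior is $\mathrm{SIW}(a+m/2,\boldsymbol H+\boldsymbol S)$.

Write $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $d\boldsymbol\Gamma$ be Haar probability measure on the orthogonal matrices $\boldsymbol\Gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_k)$. We use the classical change of variables to eigenvalues and eigenvectors ([4]; [7], Theorem 3.2.17): there is a constant $c_k\in(0,\infty)$ such that, for every measurable $f\ge0$ on the positive definite matrices,

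$$\int f(\boldsymbol\Sigma)\,d\boldsymbol\Sigma=c_k\int\!\!\int_{\lambda_1>\cdots>\lambda_k>0} f(\boldsymbol\Gamma\boldsymbol\Lambda\boldsymbol\Gamma')\prod_{i<j}|\lambda_i-\lambda_j|\,d\boldsymbol\Lambda\,d\boldsymbol\Gamma.\tag{2.2}$$

A permutation of the $\lambda_i$ can be absorbed by permuting the columns of $\boldsymbol\Gamma$, which preserves $d\boldsymbol\Gamma$. We may therefore integrate over all of $(0,\infty)^k$, on replacing $c_k$ by $c_k/k!$.

For the SIW prior the gaps cancel, and $\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol H)=\sum_i\boldsymbol\gamma_i'\boldsymbol H\boldsymbol\gamma_i/\lambda_i$. Its total mass is thus $(c_k/k!)\,N(a,\dots,a;\boldsymbol H)$, where

$$N(a_1,\dots,a_k;\boldsymbol H)=\int\prod_{i=1}^k\left\{\int_0^\infty\lambda^{-a_i}\exp\Big(-\frac{\boldsymbol\gamma_i'\boldsymbol H\boldsymbol\gamma_i}{2\lambda}\Big)\,d\lambda\right\}d\boldsymbol\Gamma.\tag{2.3}$$

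Allowing unequal exponents costs nothing and will take care of the moments.

### 2.2. Propriety of the prior and posterior

The main result is Theorem 1 of [3]. It is proved in Appendix A.1.

**THEOREM 1.** *Let $p=\operatorname{rank}(\boldsymbol H)>0$.*

(a) *If $p=k$, then $\mathrm{SIW}(a,\boldsymbol H)$ is proper if and only if $a>1$.*

(b) *If $p<k$, then $\mathrm{SIW}(a,\boldsymbol H)$ is proper if and only if $1<a<1+p/2$.*

To pass to the posterior, one needs the rank of its scale matrix. The next lemma, also from [3], is likewise proved in Appendix A.1.

**LEMMA 1.** *If $\operatorname{rank}(\boldsymbol H)=p\ge0$, then $\operatorname{rank}(\boldsymbol H+\boldsymbol S)=\min(k,m+p)$ almost surely.*

For $m\ge1$, Theorem 1 therefore applies almost surely to the posterior, with exponent $a+m/2$ and rank $\min(k,m+p)$. In particular, when $\boldsymbol H=\mathbf 0$, the posterior is proper exactly when $m>2-2a$ and either $m\ge k$ or $a<1$. For $k\ge2$ this recovers the sample sizes found in [3]:

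- $m\ge k$ for the reference prior, $a=1$;
- $m\ge1$ for the modified reference prior, $a=1-1/(2k)$;
- $m\ge3$ for the prior that is uniform in $(\boldsymbol\Lambda,\boldsymbol\Gamma)$, $a=0$.

### 2.3. Existence of moments

For $q=-1$ and for positive integers $q$, the following is Theorem 2 of [3].

**THEOREM 2.** *Let $p=\operatorname{rank}(\boldsymbol H)>0$, let $\mathrm{SIW}(a,\boldsymbol H)$ be proper, and let $q$ be real.*

(a) *If $p=k$, then $E(\boldsymbol\Sigma^q)$ exists if and only if $a-q>1$.*

(b) *If $p<k$, then $E(\boldsymbol\Sigma^q)$ exists if and only if $1<a-q<1+p/2$.*

PROOF. The entries of the positive definite matrix $\boldsymbol\Sigma^q$ are bounded in absolute value by its trace. Hence they are all integrable exactly when $\operatorname{tr}(\boldsymbol\Sigma^q)=\sum_i\lambda_i^q$ is. By (2.2),

$$E\operatorname{tr}(\boldsymbol\Sigma^q)=\sum_{i=1}^k\frac{N(a,\dots,a-q,\dots,a;\boldsymbol H)}{N(a,\dots,a;\boldsymbol H)},$$

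with $a-q$ in position $i$. Now apply Lemma 2 of Appendix A.1. □

Posterior moments are handled by the substitution that follows Lemma 1.

## 3. Comparing the two proofs

For $p<k$, the proof in [3] first bounds the integral of the product in $J$ by the product of the $k$ marginal integrals, using a correlation inequality. It then factors $\boldsymbol\Gamma$ into Givens rotations, inserts the Jacobian from [1], reorders the rotations to compute one row, and estimates the resulting trigonometric integral through two further changes of variables. Here, all of this is replaced by the identity (A.3) for sufficiency and a beta density for necessity.

Avoiding the correlation inequality also closes a gap. Lemma 5 of [3] asserts that

$$E\prod_{i=1}^k g_i(U_i)\le\prod_{i=1}^kE\,g_i(U_i)\tag{3.1}$$

whenever the $U_i\ge0$ have a constant sum and the $g_i$ are monotone in the same direction. The argument given there treats $k=2$. For $k=3$ the assertion can fail, even for exchangeable variables and negative powers.

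To see this, let $V$ be uniform on $(0,1/2)$, let $(U_1,U_2,U_3)$ be a uniformly random permutation of $(V,V,1-2V)$, and take $g_i(u)=u^{-1/2}$. The right side of (3.1) is finite, while the left side is at least $E(V^{-1})=\infty$. Capping the $g_i$ at a large constant gives a bounded counterexample. This does not disprove the particular inequality for Haar matrices that [3] deduces from (3.1). We neither prove nor use that inequality.

## 4. Generalizations

With unequal exponents, (2.3) is the normalizing integral of the generalized SIW prior of Kim, Lee, Park and Lee [6] with $b=1$. Lemma 2 thus settles propriety of that prior for every nonzero scale matrix.

The lemma also leads to a criterion for the whole class (2.1), proved in Appendix A.2.

**THEOREM 3.** *Let $p=\operatorname{rank}(\boldsymbol H)>0$ and $0\le b\le1$. The prior (2.1) is proper if and only if $a>1+(1-b)(k-1)$ and, in case $p<k$, also $a<1+p/2$.*

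At $b=0$ this reduces to the familiar inverse Wishart conditions, $p=k$ and $a>k$.

## APPENDIX

### A.1. Proofs of Theorem 1 and Lemma 1

Theorem 1 is the equal-exponent case of the following lemma. Throughout, $0^{-s}=\infty$ for $s>0$.

**LEMMA 2.** *Let $p=\operatorname{rank}(\boldsymbol H)>0$. Then $N(a_1,\dots,a_k;\boldsymbol H)<\infty$ if and only if every $a_i>1$ and, in case $p<k$, every $a_i<1+p/2$.*

PROOF. *Step 1. Integrate out the eigenvalues.* For $c\ge0$,

$$\int_0^\infty\lambda^{-a}e^{-c/(2\lambda)}\,d\lambda=\begin{cases}\infty,&a\le1,\\ \Gamma(a-1)\,(c/2)^{-(a-1)},&a>1.\end{cases}\tag{A.1}$$

So $N=\infty$ unless every $s_i=a_i-1$ is positive. If they all are, $N$ is a positive constant times

$$J(\boldsymbol H)=\int\prod_{i=1}^k(\boldsymbol\gamma_i'\boldsymbol H\boldsymbol\gamma_i)^{-s_i}\,d\boldsymbol\Gamma.$$

*Step 2. Only the rank matters.* By invariance of $d\boldsymbol\Gamma$, we may take $\boldsymbol H=\operatorname{diag}(\delta_1,\dots,\delta_p,0,\dots,0)$ with $\delta_1\ge\cdots\ge\delta_p>0$. Put $\boldsymbol P=\operatorname{diag}(\boldsymbol I_p,\mathbf 0)$ and $s=\sum_is_i$. Since $\delta_p\boldsymbol P\le\boldsymbol H\le\delta_1\boldsymbol P$,

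$$\delta_1^{-s}J(\boldsymbol P)\le J(\boldsymbol H)\le\delta_p^{-s}J(\boldsymbol P).\tag{A.2}$$

Thus $J$ is finite either for all positive semidefinite matrices of rank $p$ or for none. If $p=k$, then $J(\boldsymbol P)=1$ and we are done. Assume from now on that $p<k$.

*Step 3. Sufficiency.* Suppose that every $s_i<p/2$. Let $\boldsymbol G$ be a $p\times k$ matrix of independent $N(0,1)$ entries. For each fixed $\boldsymbol\Gamma$, the matrix $\boldsymbol G\boldsymbol\Gamma$ has the same law as $\boldsymbol G$, so the variables $\boldsymbol\gamma_i'\boldsymbol G'\boldsymbol G\boldsymbol\gamma_i=\|\boldsymbol G\boldsymbol\gamma_i\|^2$ are independent $\chi^2_p$. By Tonelli's theorem,

$$E\,J(\boldsymbol G'\boldsymbol G)=\prod_{i=1}^kE\big[(\chi_p^2)^{-s_i}\big].\tag{A.3}$$

This is finite, because the $\chi^2_p$ density is proportional to $u^{p/2-1}e^{-u/2}$. Almost surely, then, $\boldsymbol G'\boldsymbol G$ has rank $p$ and $J(\boldsymbol G'\boldsymbol G)<\infty$. By Step 2, $J(\boldsymbol H)<\infty$.

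*Step 4. Necessity.* Suppose that some $s_j\ge p/2$. The vector $\boldsymbol\gamma_j$ is uniform on the unit sphere, so $\boldsymbol\gamma_j'\boldsymbol P\boldsymbol\gamma_j$ has the $\mathrm{Beta}(p/2,(k-p)/2)$ distribution. Every factor in the integrand of $J(\boldsymbol P)$ is at least $1$, and hence

$$J(\boldsymbol P)\ge\int(\boldsymbol\gamma_j'\boldsymbol P\boldsymbol\gamma_j)^{-s_j}\,d\boldsymbol\Gamma\ \propto\int_0^1u^{p/2-s_j-1}(1-u)^{(k-p)/2-1}\,du=\infty.\tag{A.4}$$

By Step 2, $J(\boldsymbol H)=\infty$. □

PROOF OF THEOREM 1. The total mass is $(c_k/k!)\,N(a,\dots,a;\boldsymbol H)$. Apply Lemma 2. □

PROOF OF LEMMA 1. The column space of $\boldsymbol H+\boldsymbol S$ is spanned by the columns of $\boldsymbol H$ and the $\boldsymbol y_i$. Given its predecessors, each $\boldsymbol y_i$ has a density, so it almost surely avoids any proper subspace that they determine. Each observation therefore raises the rank by one until it reaches $k$. □

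### A.2. Proof of Theorem 3

Put $\beta=1-b$. By (2.2), the total mass is a positive multiple of

$$\int\!\!\int\prod_{i<j}|\lambda_i-\lambda_j|^{\beta}\prod_{i=1}^k\lambda_i^{-a}\exp\Big(-\frac{\boldsymbol\gamma_i'\boldsymbol H\boldsymbol\gamma_i}{2\lambda_i}\Big)\,d\boldsymbol\Lambda\,d\boldsymbol\Gamma,\tag{A.5}$$

whether the eigenvalues are ordered or not.

For sufficiency, order them decreasingly. Then $\prod_{i<j}|\lambda_i-\lambda_j|^\beta\le\prod_i\lambda_i^{\beta(k-i)}$, so (A.5) is at most $N(a_1,\dots,a_k;\boldsymbol H)$ with $a_i=a-\beta(k-i)$. These exponents lie in $[a-\beta(k-1),a]$, and Lemma 2 applies.

For necessity, suppose that the unordered integral is finite, and restrict it to $\lambda_i\in[2i,2i+1]$ for $2\le i\le k$. The factors not involving $\lambda_1$ are then bounded below by a positive constant, uniformly in $\boldsymbol\Gamma$. For large $\lambda_1$, the integrand is at least a positive multiple of $\lambda_1^{\beta(k-1)-a}$. Therefore $a>1+\beta(k-1)$.

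For $\lambda_1<1$, all the gaps are at least $1$, so

$$\int\!\!\int_0^1\lambda^{-a}\exp\Big(-\frac{\boldsymbol\gamma_1'\boldsymbol H\boldsymbol\gamma_1}{2\lambda}\Big)\,d\lambda\,d\boldsymbol\Gamma<\infty.$$

Since $a>1$, adding the range $\lambda\ge1$ keeps this finite, and (A.1) gives $\int(\boldsymbol\gamma_1'\boldsymbol H\boldsymbol\gamma_1)^{-(a-1)}\,d\boldsymbol\Gamma<\infty$. As in Step 2, $\boldsymbol H$ may be replaced by $\boldsymbol P$. If $p<k$, the beta integral in (A.4) then forces $a-1<p/2$. □
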